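\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\emu{\widehat{\mu}}
\def\eb{\widehat{b}}
\def\ek{\widehat{k}}
\def\ed{\widehat{d}}
\def\ea{\widehat{\alpha}}
\def\eQ{\widehat{Q}}
\def\aopt{\alpha_{\rm opt}}
\def\ajs{\widehat{\alpha}_{\rm JS}}
\def\DF{{\rm DF}}
\def\dist{{\rm dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{On degrees of freedom and optimal scaling of LASSO for an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
LASSO shrinks the coefficients that it selects, and multiplication by a data-dependent scalar is a cheap way to correct this. Hagiwara (2018) found an unbiased estimate of the degrees of freedom for one such scalar, assuming a design of full column rank and a stabilizing constant $\delta>0$. We extend this theorem to every design, every seminorm penalty, $\delta=0$, and scalars that depend discontinuously on the selected model. The formula also holds conditionally on the residual and the direction of the fit. For LASSO, it implies that an unbiased estimate has variance at least of order $\delta^{-1/2}$, and that none exists at $\delta=0$. We therefore give a $C_p$-type criterion that is accurate for all scalars simultaneously. With $n$ samples and $m$ variables, its minimizer has a risk within $(4+o(1))\sigma^2(\log m)/n$ of that of the best scalar chosen with knowledge of the true mean. This holds for every design, mean and regularization parameter, and the order $\log m$ cannot be improved. Finally, for every norm penalty, we construct a positive scaling that strictly lowers the risk at every mean vector.
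\end{abstract}

\end{frontmatter}

\section{Introduction}

LASSO \cite{LASSO} uses one parameter both to select variables and to shrink their coefficients, so a sparse fit is often heavily biased. Remedies include non-convex penalties \cite{FL}, adaptive weights \cite{Zou} and refitting \cite{Mein}. Hagiwara \cite{Hag} proposed to multiply the LASSO fit $\emu$ by
\begin{equation}\label{eq:adelta}
\ea_\delta=\frac{\emu'y+\delta}{\|\emu\|^2+\delta},
\end{equation}
where $\delta$ is a small constant such as $10^{-6}$. Theorem 1 of \cite{Hag} states that, for linearly independent variables and $\delta>0$, the degrees of freedom of $\ea_\delta\emu$ are
\begin{equation}\label{eq:old}
\frac{2\sigma^2}{n}\,\E\left[(1-\ea_\delta)\frac{\|\emu\|^2-\delta}{\|\emu\|^2+\delta}+\ea_\delta\ek\right],
\end{equation}
where $\ek$ is the number of selected variables. This yields Stein's unbiased risk estimate (SURE) \cite{Stein}. The theorem does not cover scalars that involve the discontinuous quantity $\ek$, which is one reason why the plug-in estimate of the optimal scalar was set aside in \cite{Hag}. It also leaves open how accurate SURE is, and whether a data-dependent scalar can be guaranteed to lower the risk.

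Several related results are available. Without scaling, the formula of \cite{ZHT} was extended to every design in \cite{TT,Dossal} and to partly smooth penalties in \cite{Vaiter}. Boundary terms caused by discontinuities were computed in \cite{Tib15,MH}. The formula of \cite{MH} is unconditional and needs finitely many pieces that are locally Lipschitz up to their boundaries. The second order Stein formula \cite{BZ} measures the accuracy of SURE for one weakly differentiable estimator at a time. Recently, Liu \cite{Liu1,Liu2} studied the improvement of LASSO by ridge refitting. The sufficient conditions in \cite{Liu1} require the regularization parameter to be large relative to certain Gaussian maxima.

In this article, we prove a conditional version of (\ref{eq:old}) that needs no rank condition, no stabilizing constant and no continuity across models (Theorem \ref{th:df}). It reveals that unbiased risk estimation breaks down as $\delta\to0$ (Theorem \ref{th:delta}). We then give a replacement for SURE that covers all scalars at once, with an error of the minimax order. Its minimizer satisfies an oracle inequality with leading constant one and no condition on the design or the mean (Theorem \ref{th:oracle}). We also show that some positive scaling is better than LASSO at every mean (Theorem \ref{th:dom}).

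Our basic tool is integration by parts along the normal rays of a convex set, and this tool is not new. Bock \cite{Bock} constructed James--Stein estimators that shrink toward a polyhedron, and Kuriki and Takemura \cite{KT} used the conditional law along rays to treat piecewise smooth convex sets. Their aim was to improve the raw observation $y$. The factor $(\ek-2)_+$ below is Bock's. The underlying change of variables is the local Steiner formula \cite{HLW}, which also appears in selective inference \cite{Tian}. We apply these ideas to the dual constraint set of LASSO.

Section 2 fixes the setting and describes the rays. Section 3 contains the four theorems. Section 4 gives examples in closed form, and Section 5 concludes.

\section{LASSO and its risk}

\subsection{Regression problem and penalty}

We observe $y=\mu+\varepsilon$, where $\mu\in\R^n$ is arbitrary and $\varepsilon\sim N(0,\sigma^2I_n)$ has density $\phi$. The variance is known except in Section \ref{sec:var}. Let $X$ be any non-zero $n\times m$ matrix, $V$ its column space and $P$ the orthogonal projection onto $V$. A prime denotes transposition. For a fixed $\lambda>0$ and a seminorm $J$ on $\R^m$, let $\eb$ minimize
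\[
\tfrac12\|y-Xb\|^2+\lambda J(b),
\]
and put $\emu=X\eb$. The factor $1/2$ is the normalization under which the formulas of \cite{Hag} hold. A minimizer exists because the cost is constant along $\ker X\cap\ker J$ and coercive on a complement.

LASSO is the case $J(b)=\|b\|_1$. Other cases are group LASSO, fused LASSO and the nuclear norm. For LASSO, we let $\ek$ be the rank of the set of columns of $X$ with $\eb_j\ne0$. Under the assumption of \cite{Hag}, this is the number of selected variables.

\subsection{Some facts on normal rays}

Define the closed, convex and symmetric set
\[
K=\{r\in\R^n: r'Xb\le\lambda J(b)\text{ for all }b\in\R^m\}.
\]
The optimality condition for $\eb$ says that the residual $r=y-\emu$ lies in $K$ and that $r'\emu=\lambda J(\eb)$. Hence $(y-r)'(r_1-r)\le0$ for all $r_1\in K$, so $r$ is the projection of $y$ onto $K$. In particular, $\emu=0$ exactly when $y\in K$. For $y\notin K$, put
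\[
t=\|\emu\|,\qquad u=\emu/t,\qquad z=r+u,\qquad h=u'r=\max_{r_1\in K}u'r_1 .
\]
The set $PK=K\cap V$ is bounded. If $h_1$ is the largest norm of its points, then $0\le h\le h_1$.

The point $z$ belongs to $N=\{z:\dist(z,K)=1\}$. It determines $u=\emu(z)$, $r=z-u$ and $h$. The map $(z,t)\mapsto r+tu$ is a bijection from $N\times(0,\infty)$ onto $\R^n\setminus K$. We call the set of points with a given $z$ a \emph{ray}. If $\eb$ is a solution at $z$, then $t\eb$ is a solution at $r+tu$. Thus, when the solution is unique, the active set and the signs are functions of $z$. We write $dz$ and $|\cdot|$ for surface measure on $N$, which is counting measure if $n=1$.

\begin{lemma}\label{lem:ray}
For almost every $z\in N$, there are $\kappa_i=\kappa_i(z)\in[0,1]$ such that $p_z(t)=\prod_{i=1}^{n-1}(1-\kappa_i+\kappa_it)$ has the following properties. For every Borel function $F\ge0$,
\begin{equation}\label{eq:area}
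\int_{\R^n\setminus K}F(y)\,dy=\int_N\int_0^\infty F(r+tu)\,p_z(t)\,dt\,dz .
\end{equation}
Almost everywhere outside $K$, the divergence $\nabla\cdot\emu$ equals
\begin{equation}\label{eq:D}
D=1+t\,\partial_tp_z(t)/p_z(t)\in[1,n].
\end{equation}
For LASSO, $p_z(t)=t^{k(z)-1}$ with an integer $k(z)\ge1$, and $D=\ek=k(z)$ almost everywhere outside $K$.
\end{lemma}

\begin{proof}
The map $\emu$ is the gradient of the convex function $\dist(\cdot,K)^2/2$ and is $1$-Lipschitz. So $N$ is a $C^{1,1}$ hypersurface with unit normal $u$. At almost every $z$, the differential of $u$ exists and is a self-adjoint map of the tangent space. Its eigenvalues $\kappa_i$ lie in $[0,1]$, since $u$ is monotone and $1$-Lipschitz. Let $e_i$ be orthonormal eigenvectors.

The differential of the locally Lipschitz map $\Psi(z,t)=z+(t-1)u$ sends $e_i$ to $(1-\kappa_i+\kappa_it)e_i$ and the $t$-direction to $u$. The area formula gives (\ref{eq:area}). Differentiating $\emu(\Psi(z,t))=tu$ shows that the Jacobian of $\emu$ has eigenvalues $1$ and $\kappa_it/(1-\kappa_i+\kappa_it)$ almost everywhere. Their sum is $D$.

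For LASSO with any design, $\nabla\cdot\emu=\ek$ for almost every $y$ and any choice of solution \cite[proof of Theorem 2]{TT}. On almost every ray, the continuous function $D$ is therefore integer valued, hence constant. Solving (\ref{eq:D}) with $p_z(1)=1$ completes the proof.
\end{proof}

Put $\theta=u'\mu$ and $W=u'\varepsilon=t+h-\theta$. Note that $\theta$ is constant on a ray. By (\ref{eq:area}), the conditional density of $t$ given $z$ is
\[
f_z(t)=\frac{p_z(t)\phi(r+tu-\mu)}{w(z)},\qquad w(z)=\int_0^\infty p_z(t)\phi(r+tu-\mu)\,dt .
\]
It satisfies
\begin{equation}\label{eq:score}
\partial_tf_z=\left(\frac{D-1}{t}-\frac{W}{\sigma^2}\right)f_z .
\end{equation}
We write $\E_z$ for expectation under $f_z$, and $\E_+F=\E[F;\,y\notin K]=\int_N(\E_zF)\,w(z)\,dz$.

\subsection{Risk, degrees of freedom and regret}

A \emph{scaling} is a real Borel function $\alpha=\alpha(z,t)$ of $y\notin K$. The scaled fit is $\alpha\emu=su$ with $s=\alpha t$, and it is zero on $K$. Its loss is $L_n(\alpha)=\|\alpha\emu-\mu\|^2/n$. With the normalization of \cite{Hag}, its risk and degrees of freedom are
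\begin{align}
R_n(\alpha)&=\E L_n(\alpha)=\frac1n\E\|y-\alpha\emu\|^2-\sigma^2+\DF_n(\alpha),\label{eq:risk}\\
\DF_n(\alpha)&=\frac2n\E[\alpha\emu'\varepsilon]=\frac2n\E_+[sW].\notag
\end{align}
Let $\aopt$ be the constant that minimizes $R_n$. It depends on $\mu$ and is the benchmark in \cite{Hag}. A stronger benchmark minimizes the loss for each $y$ separately. Since $nL_n(\alpha)=(s-\theta)^2+\|\mu\|^2-\theta^2$ outside $K$, the \emph{regret} against it is
\begin{equation}\label{eq:regret}
\rho(\alpha)=n\,\E\Big[L_n(\alpha)-\min_{a\in\R}L_n(a)\Big]=\E_+(s-\theta)^2 .
\end{equation}
In particular, $R_n(\alpha)\le R_n(\aopt)+\rho(\alpha)/n$.

\section{LASSO with a general scaling}

\subsection{Conditional degrees of freedom}

The next theorem asks for regularity along each ray only. The dependence on $z$ may be merely measurable.

\begin{theorem}\label{th:df}
Let the design $X$ and the seminorm $J$ be arbitrary. Let $\alpha$ be a scaling with $\E\|\alpha\emu\|^2<\infty$ that is locally absolutely continuous in $t\in(0,\infty)$ on almost every ray. Put
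\[
\ed(\alpha)=\alpha D+t\,\partial_t\alpha .
\]
Assume $\E_+|\ed(\alpha)|<\infty$, which is automatic if $\alpha\ge0$ and $\ed(\alpha)\ge0$. Then, for almost every $z$, the limit $\Gamma(z)=\lim_{t\downarrow0}t\,\alpha(z,t)p_z(t)$ exists and
\begin{equation}\label{eq:cond}
\E_z[\alpha\emu'\varepsilon]=\sigma^2\E_z\ed(\alpha)+\sigma^2\,\frac{\Gamma(z)\phi(r-\mu)}{w(z)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:df}
\DF_n(\alpha)=\frac{2\sigma^2}{n}\left\{\E_+\ed(\alpha)+\int_N\Gamma(z)\phi(r-\mu)\,dz\right\}.
\end{equation}
The assumptions hold for $\ea_\delta$ with every $\delta\ge0$. In this case
\begin{equation}\label{eq:ddelta}
\ed(\ea_\delta)=\ed_\delta:=(1-\ea_\delta)\frac{\|\emu\|^2-\delta}{\|\emu\|^2+\delta}+\ea_\delta D,
\end{equation}
with $\Gamma=0$ if $\delta>0$ and $\Gamma(z)=h\,p_z(0)$ if $\delta=0$.
\end{theorem}

\begin{proof}
We have $\ed(\alpha)=\partial_ts+(D-1)s/t$. So (\ref{eq:score}) gives
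\begin{equation}\label{eq:parts}
\partial_t(sf_z)=\{\ed(\alpha)-sW/\sigma^2\}f_z .
\end{equation}
Since $|W|\le\|\varepsilon\|$, both $\E_+|s|$ and $\E_+|sW|$ are finite. Hence, for almost every $z$, both $sf_z$ and its derivative are integrable on $(0,\infty)$. It follows that $sf_z$ tends to zero at infinity and has a finite limit at zero. This limit is $\Gamma(z)\phi(r-\mu)/w(z)$. Integrating (\ref{eq:parts}) gives (\ref{eq:cond}), and integrating (\ref{eq:cond}) against $w(z)\,dz$ gives (\ref{eq:df}).

Suppose that $\alpha\ge0$ and $\ed(\alpha)\ge0$. For $0<t_1<t_2$, (\ref{eq:parts}) gives
\[
\int_{t_1}^{t_2}\ed(\alpha)f_z\,dt\le\sigma^{-2}\E_z|sW|+(sf_z)(t_2).
\]
Let $t_1\to0$, and let $t_2\to\infty$ along a sequence on which the integrable function $sf_z$ tends to zero. We obtain
\begin{equation}\label{eq:auto}
\E_+\ed(\alpha)\le\sigma^{-2}\E_+|sW|<\infty .
\end{equation}

Finally, $\emu'y=t^2+ht$, so $\ea_\delta=1+ht/(t^2+\delta)$ and $s=t+ht^2/(t^2+\delta)$. Thus $0\le s\le t+h=u'y\le\|y\|$ and
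\begin{equation}\label{eq:spike}
\ed(\ea_\delta)\ge\partial_ts=1+\frac{2h\delta t}{(t^2+\delta)^2}>0 .
\end{equation}
This verifies the assumptions. Differentiating $\ea_\delta$ gives (\ref{eq:ddelta}), and letting $t\downarrow0$ in $sp_z$ gives $\Gamma$.
\end{proof}

Three remarks are in order.
\begin{itemize}
\item For LASSO with independent columns and $\delta>0$, (\ref{eq:df}) is (\ref{eq:old}). For a general design, one only has to read $\ek$ as a rank.
\item By (\ref{eq:cond}), $\sigma^2\ed_\delta$ with $\delta>0$ has the same mean as $\ea_\delta\emu'\varepsilon$ even after conditioning on the residual and the direction of the fit. When the solution is unique, this includes conditioning on the selected variables and their signs.
\item Jumps of $\alpha$ between models contribute nothing. For LASSO, consider the plug-in value $\alpha=(\emu'y-\sigma^2\ek)_+/\|\emu\|^2$. Here $s=(t+h-\sigma^2\ek/t)_+$ is non-decreasing in $t$ and vanishes near $t=0$. So $\Gamma=0$, and an exact SURE is obtained from
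\[
\ed(\alpha)=(\ek-1)\alpha+\big(1+\sigma^2\ek/\|\emu\|^2\big)1_{\{\alpha>0\}} .
\]
\end{itemize}

\subsection{The role of the stabilizing constant}

The fit $\ea_\delta\emu$ converges in mean square as $\delta\to0$. Its unbiased risk estimate does not.

\begin{theorem}\label{th:delta}
Consider LASSO with any design. If $\delta>0$, then up to null sets $\ed_\delta$, set to zero on $K$, is the only statistic with mean $n\DF_n(\ea_\delta)/(2\sigma^2)$ for all $\mu$. For every $\mu$,
\begin{equation}\label{eq:var}
\liminf_{\delta\downarrow0}\sqrt\delta\,{\rm Var}(\ed_\delta)\ge\frac\pi8\int_Nh^2p_z(0)\phi(r-\mu)\,dz>0 .
\end{equation}
If $\delta=0$, no statistic is unbiased for $\DF_n(\ea_0)$ for all $\mu$, and the same holds for $R_n(\ea_0)$.
\end{theorem}

\begin{proof}
Uniqueness follows from completeness of the normal location family.

The set $K=\{r:\|X'r\|_\infty\le\lambda\}$ is a polyhedron other than $\R^n$, with $0$ in its interior. So $h>0$, and $K$ has a facet. The rays from the relative interior of a facet form an open subset of $N$ on which $u$ is constant and $p_z=1$. The integral in (\ref{eq:var}) is therefore positive. By (\ref{eq:area}), (\ref{eq:spike}) and the substitution $t=\sqrt\delta x$,
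\[
\sqrt\delta\,\E_+\ed_\delta^{\,2}\ge\int_N\int_0^\infty\frac{4h^2x^2}{(1+x^2)^4}\,p_z(\sqrt\delta x)\,\phi(r+\sqrt\delta xu-\mu)\,dx\,dz .
\]
We apply Fatou's lemma and $\int_0^\infty x^2(1+x^2)^{-4}dx=\pi/32$. By (\ref{eq:auto}), $0\le\E_+\ed_\delta\le\sigma^{-2}\E[\|y\|\|\varepsilon\|]$ for all $\delta$. This proves (\ref{eq:var}).

Let $\nu$ be the image of the measure $hp_z(0)\,dz$ under $z\mapsto r$. It is non-zero and is carried by the Lebesgue null set $\partial K$. If a statistic $S$ had mean $n\DF_n(\ea_0)/(2\sigma^2)$ for all $\mu$, then (\ref{eq:df}) would give
\[
\int e^{\mu'y/\sigma^2}\phi(y)\{S(y)-\ed_0(y)\}\,dy=\int e^{\mu'y/\sigma^2}\phi(y)\,\nu(dy)
\]
for all $\mu$, with both sides absolutely convergent. By uniqueness of Laplace transforms, $\nu$ would be absolutely continuous, a contradiction. The claim for $R_n$ follows from (\ref{eq:risk}).
\end{proof}

\subsection{A criterion for all scalings and its minimizer}

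In view of Theorem \ref{th:delta}, we give up unbiasedness and ask for accuracy. For LASSO and $a\in\R$, define
\[
\eQ_n(a)=\frac1n\|y-a\emu\|^2-\sigma^2+\frac{2\sigma^2}{n}\,a\,(\ek-2)_+ .
\]
For $y\notin K$, its minimizer is the James--Stein type scaling
\begin{equation}\label{eq:js}
\ajs=\frac{\emu'y-\sigma^2(\ek-2)_+}{\|\emu\|^2}.
\end{equation}

By a \emph{criterion} we mean any family of statistics $Q(a)$ that is continuous in $a$. Its task is to estimate the change in loss when $\emu$ is moved to $a\emu$. We measure its error per unit of movement by
\[
{\rm err}(Q)=\E_+\sup_{a\ne1}\left[\frac{n\{Q(a)-Q(1)\}-n\{L_n(a)-L_n(1)\}}{2\|a\emu-\emu\|}\right]^2 .
\]
The supremum is inside the expectation. A bound on ${\rm err}(Q)$ thus applies to every data-dependent scaling, including $\ea_\delta$ for all $\delta\ge0$.

\begin{theorem}\label{th:oracle}
Consider LASSO.

{\rm(i)} For every $X$, $\lambda$ and $\mu$,
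\begin{align}
{\rm err}(\eQ_n)=\rho(\ajs)&=\E_+\left[\sigma^2+\frac{W^2-\sigma^2}{\max(\ek-1,1)}\right]\label{eq:exact}\\
&\le2\sigma^2\big(1+\sqrt{2\log(5m)}\big)^2 .\label{eq:bound}
\end{align}
Moreover,
\begin{align}
R_n(\ajs)&\le R_n(\aopt)+\frac{2\sigma^2}{n}\big(1+\sqrt{2\log(5m)}\big)^2,\label{eq:oracle}\\
R_n(\ajs)&=R_n(\ea_0)-\frac{\sigma^4}{n}\E_+\frac{(\ek-2)_+^2}{\|\emu\|^2}.\label{eq:beats}
\end{align}

{\rm(ii)} Let $X=I_m$. There is a choice $\lambda=\lambda_m$ such that, as $m\to\infty$, both $\inf_Q\sup_\mu{\rm err}(Q)$ and $\inf_\alpha\sup_\mu\rho(\alpha)$ are at least
\[
\left(\frac1{16e}+o(1)\right)\sigma^2\log m .
\]
The infima range over all criteria and all scalings.
\end{theorem}

\begin{proof}
Dividing $y$ and $\lambda$ by $\sigma$, we may assume $\sigma=1$.

(i) Put $\psi=(\ek-2)_+/t$. Expanding the squares gives
\[
n\{\eQ_n(a)-L_n(a)\}=\|\varepsilon\|^2+2\varepsilon'\mu-n-2at(W-\psi).
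\]
Hence ${\rm err}(\eQ_n)=\E_+(W-\psi)^2$. For $\ajs$ we have $s-\theta=W-\psi$, so this is also $\rho(\ajs)$.

Fix a ray with $k=k(z)\ge3$. Then $f_z(t)=O(t^{k-1})$ at zero. We may therefore integrate (\ref{eq:parts}) with $1/t$ and with $W$ in place of $s$, and no boundary terms arise. This gives
\[
\E_z[W/t]=(k-2)\E_zt^{-2},\qquad \E_zW^2=1+(k-1)\E_z[W/t].
\]
It follows that
\begin{equation}\label{eq:rayjs}
\E_z(W-\psi)^2=\E_zW^2-\E_z\psi^2=1+\frac{\E_zW^2-1}{\max(k-1,1)} .
\end{equation}
If $k\le2$, then $\psi=0$ and (\ref{eq:rayjs}) is trivial. Integration over $z$ proves (\ref{eq:exact}). It also proves (\ref{eq:beats}), because $\rho(\ea_0)=\E_+W^2$.

For a non-empty $S\subset\{1,\ldots,m\}$, let $P_S$ be the projection onto the span of the corresponding columns. Put
\[
M=\max\Big\{1,\ \max_S\|P_S\varepsilon\|^2/|S|\Big\}.
\]
The vector $u$ lies in the span of $\ek$ columns, so $W^2\le\ek M$. The integrand in (\ref{eq:exact}) is thus at most $M$ if $\ek=1$. If $\ek\ge2$, it is at most $M+1+(M-1)/(\ek-1)\le2M$.

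For $|S|=j$, Gaussian concentration gives $\P(\|P_S\varepsilon\|>\sqrt j+\sqrt{2jx})\le e^{-jx}$. Write $M=(1+\sqrt{2Y})^2$ with $Y\ge0$. For $v\ge0$,
\[
\P(Y>\log m+v)\le\sum_{j\ge1}\frac{m^j}{j!}\,m^{-j}e^{-jv}\le(e-1)e^{-v}.
\]
Hence $\E Y\le\log m+\log(e-1)+1\le\log(5m)$. By Jensen's inequality, $\E M\le(1+\sqrt{2\log(5m)})^2$. This proves (\ref{eq:bound}), and (\ref{eq:oracle}) follows from (\ref{eq:regret}).

(ii) Both quantities are bounded below by $\E_+(\widehat\theta-\theta)^2$ for some statistic $\widehat\theta$. For a scaling, take $\widehat\theta=s$. For a criterion, put $a=0$ and use $n\{L_n(0)-L_n(1)\}=2t\theta-t^2$, which leads to $\widehat\theta=[n\{Q(0)-Q(1)\}+t^2]/(2t)$. It is enough to bound a Bayes risk for estimating $\theta$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Choose $\lambda$ by $\bar\Phi(\lambda)=1/(4m)$, so that $\lambda^2\sim2\log m$. Let the $\mu_j$ be independent, equal to $\lambda/2$ with probability $\gamma$ and to $0$ otherwise, where $\gamma\varphi(\lambda/2)=(1-\gamma)\varphi(\lambda)$. Then $\gamma\to0$. Since $\bar\Phi(x)\sim\varphi(x)/x$,
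\[
q:=\P(|y_1|>\lambda)=2(1-\gamma)\bar\Phi(\lambda)+\gamma\bar\Phi(\lambda/2)+\gamma\bar\Phi(3\lambda/2)\sim\frac1m .
\]

Put $f_0(x)=(1-\gamma)\varphi(x)$ and $f_1(x)=\gamma\varphi(x-\lambda/2)$. Then $f_1\ge f_0$ on $[\lambda,\infty)$. Consider the event that $y_j>\lambda$ and $|y_i|\le\lambda$ for all $i\ne j$. On this event $\theta=\mu_j$, whose posterior variance is $\lambda^2f_0f_1/\{4(f_0+f_1)^2\}$ evaluated at $y_j$. These $m$ events are disjoint, so the Bayes risk is at least
\begin{align*}
m(1-q)^{m-1}\frac{\lambda^2}4\int_\lambda^\infty\frac{f_0f_1}{f_0+f_1}\,dx
&\ge m(1-q)^{m-1}\frac{\lambda^2}8(1-\gamma)\bar\Phi(\lambda)\\
&\sim\frac{\log m}{16e}.\qedhere
\end{align*}
\end{proof}

We add three comments.
\begin{itemize}
\item The remainder in (\ref{eq:oracle}) involves neither the number of selected variables nor an eigenvalue of the design. The scaling (\ref{eq:js}) needs one LASSO fit and no further constant.
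\item At $a=\ea_\delta$, the criterion uses $\ea_\delta(\ek-2)_+$ in place of $\ed_\delta$. For $\sigma=1$ this is at most $m+h_1\psi$, and $\E_+\psi^2\le\E_+W^2$ by (\ref{eq:rayjs}). Its variance therefore stays bounded as $\delta\to0$, in contrast to (\ref{eq:var}).
\item The value $\ajs$ can be negative. Its positive part satisfies the bound (\ref{eq:bound}) for the regret against the best $a\ge0$, because $(s_+-\theta)^2-(\theta_+-\theta)^2\le(s-\theta)^2$.
\end{itemize}

\subsection{A scaling that lowers the risk at every mean}

The scaling $\ea_\delta$ exceeds one outside $K$, so it is strictly worse than LASSO at $\mu=0$. Inequality (\ref{eq:oracle}) also permits a small loss. We now show that a loss can be avoided altogether.

Non-smooth estimators of a normal mean are known to be inadmissible among all estimators \cite{Brown}. The point of the next theorem is that a positive scalar is enough, so that the selected variables and their signs are kept. The first step of the proof is a local perturbation in the spirit of \cite{SS}. The second solves a differential equation of the type studied in \cite{Brown,Stein}.

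\begin{theorem}\label{th:dom}
Let $J$ be a norm, and let $X$ and $\lambda$ be arbitrary. There is a scaling $\widetilde\alpha>0$, not depending on $\mu$, such that
\[
\sup_{\mu\in\R^n}\{R_n(\widetilde\alpha)-R_n(1)\}<0,\qquad
\lim_{\|P\mu\|\to\infty}\{R_n(\widetilde\alpha)-R_n(\aopt)\}=0 .
\]
\end{theorem}

\begin{proof}
The fit depends on $y$ only through $Py$, and $\mu-P\mu$ cancels in differences of risks. We may thus assume $V=\R^n$, and also $\sigma=1$. Then $K$ and $N$ are compact. Since $J$ is a norm, $h_0=\min_{r\in\partial K}\|r\|$ is positive, and $h_0\le h\le h_1$. Below, $c$ and $C$ denote positive constants that do not depend on $\mu$.

Write $s=t+g$. The change in $nR_n$ relative to the unscaled fit is
\[
\Delta(g)=\E_+[g^2+2g(t-\theta)].
\]
It is additive over functions with disjoint supports. We shall take $g=g_1+g_2$, with $g_1$ supported on $t\le T$ and $g_2$ on $t>T$.

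\emph{Step 1: an improvement of order $e^{-\|\mu\|^2/2}$.} Put
\[
G_z(t)=\exp\{-t^2/2+\mu'(r+tu)\},\qquad\Lambda(t)=\int_NG_z(t)\,dz .
\]
The continuous map $u$ takes $N$ onto the unit sphere. Hence
\[
\gamma=\min_{\|v\|=1}\frac1{|N|}\int_N|v'u|\,dz\in(0,1].
\]
Set $T=(2h_1+3)/\gamma\ge3$. By the symmetry $z\mapsto-z$, we have $\Lambda(T)=e^{-T^2/2}\int_N\cosh(\mu'(r+Tu))\,dz$. The bound $\cosh x\ge e^{|x|}/2$ and Jensen's inequality give the first of the estimates
\begin{equation}\label{eq:growth}
\Lambda(T)\ge c\,e^{(h_1+3)\|\mu\|},\qquad G_z(t)\le e^{(h_1+2)\|\mu\|}\quad(0\le t\le2).
\end{equation}
The second is immediate. For $0\le t\le T$, we have $G_z(t)\le G_z(0)+e^{T^2/2}G_z(T)$. Together with (\ref{eq:growth}), this gives
\begin{equation}\label{eq:shell}
\int_0^T\Lambda(t)\,dt\le C\Lambda(T).
\end{equation}

Let $h_0v$ be a point of $\partial K$ nearest to the origin. The ball of radius $h_0$ lies in $K$, so $v$ is the outer normal there. Thus the rays through $z_0=(h_0+1)v$ and $-z_0$ lie on one line. With $\tau=v'\mu$, put
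\[
G(t)=\tfrac12\{G_{z_0}(t)+G_{-z_0}(t)\}=e^{-t^2/2}\cosh(\tau(h_0+t)).
\]
The function $F(\tau)=\frac23G(0)-G(1)+\frac14G(2)$ is positive at $\tau=0$, because $e^{-1/2}<2/3$. It tends to infinity with $|\tau|$. So there is $A\ge1$ with
\[
c_0=\inf_\tau\{F(\tau)+\tfrac A2\tau\sinh(h_0\tau)\}>0 .
\]
Let $a=1/(30A)$ and $\chi_0=\frac Aa1_{(a,2a]}-1_{(a,1]}+\frac141_{(a,2]}$. By convexity of $\cosh$,
\begin{align*}
G(2a)-G(a)&\ge e^{-2a^2}a\tau\sinh(h_0\tau)-(1-e^{-3a^2/2})G(a)\\
&\ge\tfrac a2\tau\sinh(h_0\tau)-\tfrac32a^2G(a).
\end{align*}
Also $\frac7{10}G(a)\ge\frac7{10}e^{-a^2/2}G(0)\ge\frac23G(0)$. Therefore, for every $\mu$,
\begin{equation}\label{eq:line}
\int\chi_0\,\partial_tG\,dt\ge\tfrac A2\tau\sinh(h_0\tau)+\tfrac7{10}G(a)-G(1)+\tfrac14G(2)\ge c_0 .
\end{equation}

Let $U$ be a neighbourhood of $z_0$ in $N$ that is disjoint from $-U$, and let $\beta>0$. Define
\[
\chi(z,t)=\frac{1_{U\cup(-U)}(z)}{2|U|}\chi_0(t)+\beta1_{(2,T]}(t).
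\]
Then
\[
I:=\int_N\int\chi\,\partial_tG_z\,dt\,dz=I_U+\beta\{\Lambda(T)-\Lambda(2)\},
\]
where $I_U$ comes from the first term of $\chi$. We choose $\beta$ and then $U$.

By (\ref{eq:growth}), $\Lambda(T)/2-\Lambda(2)$ is bounded below in $\mu$. Fix $\beta$ so that $\beta\{\Lambda(T)/2-\Lambda(2)\}\ge-c_0/2$ for all $\mu$. Next, $I_U$ is an average over $z$ of a fixed linear combination of $G_z(a)$, $G_z(2a)$, $G_z(1)$ and $G_z(2)$. By (\ref{eq:growth}), there is $M_0$, independent of $U$, such that $|I_U|+\beta\Lambda(2)\le\beta\Lambda(T)/2$ for $\|\mu\|\ge M_0$. As $U$ shrinks to $z_0$, $I_U$ tends to the left side of (\ref{eq:line}) uniformly on $\|\mu\|\le M_0$. Fix $U$ so that $I_U\ge c_0/2$ there. In both ranges of $\mu$, we obtain
\begin{equation}\label{eq:I}
I\ge\beta\Lambda(T)/2 .
\end{equation}

Now let $g_0=\chi\exp(\|r\|^2/2+ht)/p_z(t)$. It is supported on $a<t\le T$, and it is bounded since $p_z(t)\ge\min(1,t)^{n-1}$. We have
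\[
g_0\,p_z(t)\,\phi(r+tu-\mu)=\phi(\mu)\,\chi\,G_z(t),\qquad\partial_tG_z=-(t-\theta)G_z .
\]
For $\eta>0$, (\ref{eq:area}), (\ref{eq:shell}) and (\ref{eq:I}) give
\begin{align*}
\Delta(\eta g_0)&=\phi(\mu)\Big\{-2\eta I+\eta^2\int_N\int g_0\chi G_z\,dt\,dz\Big\}\\
&\le\phi(\mu)\Lambda(T)(-\beta\eta+C\eta^2).
\end{align*}
Take $g_1=\eta g_0$ with $\eta$ so small that $C\eta\le\beta/2$ and $\sup|g_1|<a$. Then
\begin{equation}\label{eq:step1}
t+g_1>0,\qquad\Delta(g_1)\le-c\,e^{-\|\mu\|^2/2}.
\end{equation}

\emph{Step 2: expansion far from $K$.} Let $T_1=T+1$ and $0<\zeta\le1$. The constants in this step do not depend on $\zeta$. Put $g_2=\zeta(t-T)_+$ for $t\le T_1$. For $t\ge T_1$, put
\[
g_2=\frac{\omega(t)}{\zeta^{-1}+\int_{T_1}^t\omega(x)\,dx},\qquad\omega(t)=e^{h(t-T_1)}\frac{p_z(T_1)}{p_z(t)} .
\]
On $t>T_1$, this function satisfies
\begin{align}
\partial_tg_2&=\{h-(D-1)/t\}g_2-g_2^2,\label{eq:ode}\\
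\frac1{g_2}&=\frac1{\zeta\omega(t)}+\int_0^{t-T_1}e^{-hx}\frac{p_z(t)}{p_z(t-x)}\,dx .\label{eq:inv}
\end{align}
For $0\le x\le t-T_1$, (\ref{eq:D}) implies
\[
1\le\frac{p_z(t)}{p_z(t-x)}\le\Big(\frac t{t-x}\Big)^{n-1}\le(1+x)^{n-1}.
\]
Inserting these bounds in both terms of (\ref{eq:inv}) gives $c\zeta\le g_2\le\max(1,h_1)$ for $t\ge T_1$. By dominated convergence, they also show that $g_2-h\to0$ as $t\to\infty$, uniformly in $z$, for each fixed $\zeta$.

We apply Theorem \ref{th:df} with $s=g_2$ and use $t-\theta=W-h$. This gives
\[
\Delta(g_2)=\E_+\big[g_2^2+2\partial_tg_2+2\{(D-1)/t-h\}g_2\big].
\]
The integrand is at most $C\zeta$ for $t\le T_1$. By (\ref{eq:ode}), it equals $-g_2^2\le-c\zeta^2$ for $t>T_1$. Moreover,
\[
\P(\|\emu\|\le T_1)\le\P(\|y\|\le h_1+T_1)\le Ce^{-\|\mu\|^2/3}.
\]
Hence $\Delta(g_2)\le-c\zeta^2+C\zeta e^{-\|\mu\|^2/3}$. Put $\xi=e^{-\|\mu\|^2/2}$ and add (\ref{eq:step1}). Since $(\zeta^2)^{1/3}\xi^{2/3}\le\zeta^2+\xi$,
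\[
\Delta(g_1+g_2)\le-c(\xi+\zeta^2)+C\zeta\xi^{2/3}\le-(c-C\zeta^{1/3})(\xi+\zeta^2).
\]
Fix $\zeta$ with $C\zeta^{1/3}\le c/2$. Then $\widetilde\alpha=1+(g_1+g_2)/t$ is positive and satisfies the first claim.

\emph{Step 3: the limit.} It is enough to consider sequences with $\|\mu\|\to\infty$ and $\mu/\|\mu\|\to\bar u$. Put $H=\max_{r\in K}\bar u'r$. Since $\|y-\emu\|\le h_1$, for each fixed $\varepsilon$ we have $t/\|\mu\|\to1$, $u\to\bar u$, $W\to\bar u'\varepsilon$ and $h\to H$. The bounded function $g=g_1+g_2$ also tends to $H$. We have $|W|\le\|\varepsilon\|$ and $t\le\|\mu\|+\|\varepsilon\|$, so dominated convergence gives
\begin{align*}
n\{R_n(1)-R_n(\widetilde\alpha)\}&=\E_+[2g(h-W)-g^2]\to H^2,\\
n\{R_n(1)-R_n(\aopt)\}&=\frac{(\E_+[t(h-W)])^2}{\E_+t^2}\to H^2 .
\end{align*}
This proves the second claim.
\end{proof}

The constants $\eta$ and $\zeta$ may be very small. Theorem \ref{th:dom} settles whether a uniform improvement by scaling exists, while (\ref{eq:js}) is the rule that we suggest for use.

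\subsection{Unknown noise variance}\label{sec:var}

Suppose that $\mu\in V$ and $n_0=\dim V<n$. Then $\widehat\sigma^2=\|y-Py\|^2/(n-n_0)$ is unbiased and independent of $Py$, and $\widehat\sigma^2/\sigma^2$ has variance $2/(n-n_0)$. The SURE of $\ea_\delta$ with $\delta>0$ thus stays unbiased when $\widehat\sigma^2$ replaces $\sigma^2$.

The quantities $W$ and $\psi=\sigma^2(\ek-2)_+/t$ depend on $y$ only through $Py$. The same replacement in (\ref{eq:js}) therefore raises the regret by exactly $2\E_+\psi^2/(n-n_0)$. By (\ref{eq:rayjs}), $\E_+\psi^2\le\E_+W^2\le n_0\sigma^2$. The increase is at most $2\sigma^2n_0/(n-n_0)$.

\section{Examples}

The following examples are computed in closed form, without simulation.

\subsection{One variable}

Let $n=m=1$, $X=1$ and $\sigma=1$. Then $\ea_0\emu$ is hard thresholding, and the braces in (\ref{eq:df}) equal
\[
\P(|y|>\lambda)+\lambda\{\varphi(\lambda-\mu)+\varphi(\lambda+\mu)\},
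\]
in agreement with \cite{Tib15}. At $\mu=\lambda=2$, the two terms are about $0.50$ and $0.80$.

For $\delta=10^{-6}$, the statistic $\ed_\delta$ is within $0.004$ of $1_{\{|y|>2\}}$ unless $2<|y|<2.1$. This event has probability about $0.04$. Nearly all of the second term is thus recovered from rare, very large values of $\ed_\delta$. The leading term of the variance bound (\ref{eq:var}) is about $630$.

\subsection{Orthogonal design}

Let $X=I_m$. If $\mu=0$ and $\lambda=\sigma$, then for every $\delta\ge0$
\[
\rho(\ea_\delta)\ge\E\|\emu\|^2=m\sigma^2\,\E(|Z|-1)_+^2,\qquad Z\sim N(0,1).
\]
So the worst-case regret of (\ref{eq:adelta}) is at least of order $m$, whereas that of (\ref{eq:js}) is of order $\log m$.

Next let $\lambda=\sigma\sqrt{2\log m}$ with $m\ge2$, and let $\mu$ have $k_0$ equal non-zero entries that tend to infinity. By Step 3 above, $n\{R_n(1)-R_n(\aopt)\}\to2\sigma^2k_0\log m$. By (\ref{eq:oracle}), $\ajs$ secures all but a fraction $O(1/k_0)$ of this gain.

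\section{Conclusions and future works}

We extended the degrees of freedom formula of \cite{Hag} to arbitrary designs, seminorm penalties and scalings that are regular only along rays, and proved it in conditional form. For LASSO, unbiased risk estimation becomes unstable as $\delta\to0$ and is impossible at $\delta=0$. The criterion $\eQ_n$ avoids this difficulty. Both its error and the regret of its minimizer have the minimax order $\sigma^2\log m$ over designs with $m$ columns. We also showed that every norm-penalized least squares fit is uniformly improved by a positive scaling.

Some questions remain. The leading constants $4$ and $1/(16e)$ in Theorem \ref{th:oracle} do not match. The lower bound concerns the loss-optimal scalar, so the best remainder against the constant $\aopt$ may be smaller. All results are for a fixed $\lambda$ and do not account for its selection from the data. It would also be useful to have a version of Theorem \ref{th:dom} with practical constants.

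\end{document}
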